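\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist{nosep,leftmargin=2.2em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Otil}{\widetilde{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}

\title{Bilateral Trade Under Unknown Tails and Smoothness:\\ The Exact Price of Adaptivity under Full Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
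\maketitle

\begin{abstract}
A broker with full feedback never has to explore. Zhao (2026) proved that such a broker pays no polynomial price for not knowing the moment order $p$ of the valuations or the smoothness $\beta$ of the market value, when conditional moments and densities are bounded uniformly over contexts. We show that this is an isolated case. If either uniform bound is replaced by a moment bound over contexts, of however high an order, the minimax regret of each known class keeps its exponent, but no algorithm attains these exponents on all classes at once.

We determine the price exactly. For an arbitrary family of pairs $(\beta,p)$ in a bounded smoothness range, a profile of regret exponents is attainable if and only if it satisfies two explicit inequalities. For example, two classes that each have regret $T^{1/3}$ can have regret $T^{1/2}$ together. Every attainable profile is reached by post-processing one parameter-free estimator.

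The same obstruction arises in ordinary nonparametric regression with uniformly bounded $p$-th moments. We find the exact adaptation frontier for every $L_r$ loss. The threshold for joint adaptation to smoothness and tails is the conjugate exponent $r=p/(p-1)$. At a point or in the supremum norm, the union of two classes is as hard as the class with the worse smoothness and the worse tails.
\end{abstract}

\section{Introduction}\label{sec:intro}

In bilateral trade a broker posts a price to two traders with private valuations, and they trade if the price lies between those valuations. Myerson and Satterthwaite~\cite{ms} established the limits of efficiency in a single interaction. The online theory~\cite{cb,bolic} asks how fast good prices can be learned from repeated ones. In the contextual model of Bachoc, Cesari and Colomboni~\cite{bachoc1,bachoc2}, both valuations are centered at an unknown function $m(x_t)$ of a public context.

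Zhao~\cite{zhao} extended this model to valuations with only a finite moment of order $p\in(1,2)$. Write $q=p/(p-1)$. For $\beta$-H\"older $m$ on $[0,1]^d$ with $\beta\le1$, the minimax regret under full feedback is $T^{1-2/(q+d/\beta)}$ up to logarithms, and an algorithm that knows neither $p$ nor $\beta$ attains it. Heavy-tailed bandits behave differently: there an unknown moment order has a polynomial cost~\cite{genalti}. Zhao interprets the contrast as showing that the cost of adaptivity comes from exploration and not from estimation.

\emph{Can a learner who never explores be forced to pay for adaptivity, and if so, how much?}
Suppose that on a small set of contexts all the valuations seen so far are shifted up by $\Delta(x)$. There are two explanations. The market value may be rough and really higher there. Or it may be flat, with the shift offset by a rare crash that has not yet happened. Under a uniform moment bound, the second explanation survives $n$ rounds roughly when
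\[
 \|\Delta\|_q\lesssim n^{-1/q}.
\]
Under a uniform density bound the regret is controlled by $\|\Delta\|_2^2$. Since $q\ge2$, a shift that can be hidden is then harmless. The argument fails once volatility or liquidity can concentrate on few contexts, or the loss is stronger than $L_q$. A learner who knows $p$ or $\beta$ can still dismiss or tolerate one of the two explanations. A learner who knows neither cannot.

We make four contributions.
\textbf{(C1)} We characterize all attainable regret exponents under full feedback, on a scale of noise models that runs from uniform bounds to bounds on average (Theorem~\ref{thm:frontier}).
\textbf{(C2)} We deduce that the uniform model is the only one on this scale in which adaptation is always free (Corollary~\ref{cor:free}). Question Q3 of~\cite{zhao} asks whether the largest squared noise scale can be replaced by its average over contexts. At the level of exponents the answer is yes when the parameters are known and no when they are not.
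\textbf{(C3)} We give an explicit parameter-free algorithm that merges candidates along the level sets of their difference, and we find the minimax cost of choosing between pricing rules (Theorem~\ref{thm:free}). The rate $T^{1/(2p-1)}$ appears in~\cite[Remark~8.1]{zhao} as the heuristic cost of one particular selection statistic. When densities are bounded on average, it is the minimax cost over all algorithms.
\textbf{(C4)} We solve the same adaptation problem for heavy-tailed nonparametric regression in every $L_r$ loss and at a point (Theorem~\ref{thm:regression}). The same remark of~\cite{zhao} gives a heuristic obstacle to Lepski-type selection. We prove that no method can adapt at a point.

\subsection{Related work}

\textbf{Bilateral trade.}
The brokerage model is due to Boli\'c, Cesari and Colomboni~\cite{bolic}. The quadratic bound on the regret of a price is proved in~\cite{bolic,bachoc1}, and in~\cite{zhao} for unbounded valuations. The contextual results of~\cite{bachoc1,bachoc2,zhao} assume noise bounds that are uniform over contexts. Our results are consistent with the theorems of~\cite{zhao}. They show that action-independent feedback is not enough to explain them.

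\textbf{Online learning with heavy tails.}
Genalti and Metelli~\cite{genalti} establish a frontier for bandits with unknown moment parameters. For prediction with expert advice, which has full feedback, Shibukawa and Ito~\cite{shibukawa} attain the minimax rate without knowing those parameters.

\textbf{Adaptive estimation.}
With Gaussian noise, adaptation to H\"older smoothness at a point costs a logarithm~\cite{lepski}. Cai and Low~\cite{cailow} describe adaptation for linear functionals through a modulus of continuity between pairs of classes. Juditsky and Nemirovski~\cite{jn} reduce adaptation over convex sets to pairwise problems in Gaussian, Poisson and discrete models. The pairwise form of our criterion, and the idea of choosing the most favorable model that the data do not reject, come from this tradition.

The closest impossibility result that we know is by Liu and Gao~\cite{liugao}. For pointwise density estimation under Huber contamination, one can adapt to the smoothness or to the contamination level, but not to both. Our data are uncontaminated, and we obtain the whole frontier and its dependence on the loss. Baraud and Maillard~\cite{baraud} prove oracle inequalities under heteroscedastic heavy-tailed errors for the absolute loss, which lies on the free side of our threshold.

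\textbf{Tools, and what is not new.}
Median-of-means comparisons~\cite{lm}, local polynomials and Assouad's averaging argument~\cite{tsybakov} are standard. Comparing two candidates on a set where one exceeds the other is the idea behind Scheff\'e tests~\cite{dl}. Goldenshluger~\cite{gold} aggregates in a given $L_r$ norm by means of linear test functions. Hiding a change of mean in a rare outlier is the usual lower-bound device for heavy tails~\cite{dllo}, and context-dependent mixture weights are used in~\cite{zhao,lineykov}. To our knowledge the frontiers, the thresholds and the error decomposition of Proposition~\ref{prop:universal} are new.

\section{Setup and the Adaptation Gap}\label{sec:setup}

In each round $t\le T$ the broker sees $x_t\in[0,1]^d$, posts a price $P_t$, and then observes the valuations $(V_t,W_t)$. The price may depend on the past, on $x_t$ and on internal randomness. The gain from trade and the regret are
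\[
 g(\pi,V,W)=|V-W|\,\ind\{V\wedge W\le\pi\le V\vee W\},\qquad
 R_T=\sum_{t=1}^T\E\bigl[g(m(x_t),V_t,W_t)-g(P_t,V_t,W_t)\bigr].
\]
Norms $\|\cdot\|_r$ refer to Lebesgue measure on $[0,1]^d$, and $1/0=\infty$. We always have $p\in(1,2]$, $q=p/(p-1)\ge2$ and $K\ge2$. Primes, hats and subscripts on $p$ carry over to $q$.

\begin{assumption}[Market]\label{ass:market}
The triples $(x_t,V_t,W_t)$ are i.i.d. The law $\mu$ of $x_t$ is unknown and has a density with values in $[1/K,K]$. Given $x_t=x$, the valuations are independent with common mean $m(x)$. Their conditional densities $f_V,f_W$ are at most $L(x)$, and their conditional central absolute $p$-th moments are at most $\sigma_p(x)^p$.
\end{assumption}

\begin{assumption}[Heterogeneity]\label{ass:het}
$\|\sigma_p\|_{1/b}\le K$ and $\|L\|_{1/c}\le K$, where $b,c\ge0$ and $2b+c\le1$.
\end{assumption}

\noindent We call $\sigma_p$ the volatility and $L$ the liquidity. The constraint $2b+c\le1$ makes the natural regret scale $L\sigma_p^2$ integrable. The case $(b,c)=(0,0)$ is the noise model of~\cite{zhao}. The case $(\frac12,0)$ bounds only $\E[\sigma_p(x_t)^2]$, as in Question Q3 there. The case $(0,1)$ bounds only $\E[L(x_t)]$.

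\begin{assumption}[Smoothness]\label{ass:smooth}
$m\in\cH^\beta(K)$ for some $\beta\in(0,\infty]$. For finite $\beta$, put $k_\beta=\lceil\beta\rceil-1$. Then $\cH^\beta(K)$ consists of the functions whose partial derivatives of order $0,\dots,k_\beta$ are bounded by $K$, and whose derivatives of order $k_\beta$ are $(\beta-k_\beta)$-H\"older with constant $K$. The value $\beta=\infty$ denotes the parametric model: $\cH^\infty(K)$ consists of the affine functions bounded by $K$, and $k_\infty=1$.
\end{assumption}

\noindent Taylor's theorem gives a constant $C=C(d,k_\beta)$ such that, for every $\tau\in(0,1]$,
\begin{equation}\label{eq:taylor}
 \text{on each cube of side at most $\tau^{1/\beta}$, $m$ is within $CK\tau$ of a polynomial of degree at most $k_\beta$.}
\end{equation}

\noindent\textbf{The gap.}
Fix $(d,b,c)$. For $\theta=(\beta,p)$, let $\cM(\theta,K)$ be the class of markets satisfying the three assumptions. A \emph{family} is any nonempty set $\Theta\subset((0,\bar\beta]\cup\{\infty\})\times(1,2]$ with $\bar\beta<\infty$. A profile $\gamma:\Theta\to[0,\infty)$ is \emph{attainable} if one algorithm, which is told neither $\theta$ nor $K$, satisfies
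\[
 \sup_{\cM(\theta,K)}R_T=\Otil\bigl(T^{\gamma(\theta)}\bigr)\qquad\text{for all }\theta\in\Theta\text{ and all }K.
\]
The algorithm may use $(d,T,b,c,\Theta,\gamma)$. The notation $\Otil$ hides powers of $\log T$ and constants independent of $T$. Adaptation over $\Theta$ is \emph{free} if the minimax exponents of the individual classes form an attainable profile.

\section{Main Results}\label{sec:results}

We begin with the regret identity of~\cite[Appendix~A]{zhao}, and include a short proof.

\begin{lemma}[Regret of a price]\label{lem:regret}
At context $x$, the conditional regret of the price $\pi=m(x)+\delta$ is
\begin{equation}\label{eq:identity}
 \int_{m(x)}^{\pi}(y-m(x))\,\bigl[f_V(y\mid x)+f_W(y\mid x)\bigr]\,dy .
\end{equation}
It lies between $0$ and $\min\{L(x)\delta^2,\,2|\delta|\}$.
\end{lemma}

\begin{proof}
Almost surely $g(\pi,V,W)=(V-W)(\ind\{V>\pi\}-\ind\{W>\pi\})$. By conditional independence, its conditional mean is $\int_\pi^\infty(y-m(x))(f_V+f_W)\,dy$. Subtracting gives~\eqref{eq:identity}. The upper bounds follow from $f_V+f_W\le2L(x)$ and $\int(f_V+f_W)=2$.
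\end{proof}

Define the \emph{oracle exponent} $\rho$ and, for $\beta'\in[0,\infty]$, the \emph{cross exponent} $\chi$ by
\begin{equation}\label{eq:exponents}
 \rho(\beta,p)=1-\frac{2}{q+d/\beta},\qquad
 \chi(\beta',p)=1-\frac{1-c+2w}{1+q(b+w)},\quad w=\max\{c,\beta'/d\}.
\end{equation}
At $\beta'=\infty$ we take the limit $\chi=1-2/q$. Note that $\rho$ does not depend on $(b,c)$.

\begin{theorem}[The adaptation frontier]\label{thm:frontier}
A profile $\gamma$ on a family $\Theta$ is attainable if and only if, for all $\theta=(\beta,p)$ and $\theta'=(\beta',p')$ in $\Theta$,
\begin{equation}\label{eq:frontier}
 \gamma(\theta)\ge\rho(\beta,p)\qquad\text{and}\qquad
 \max\{\gamma(\theta),\gamma(\theta')\}\ge\chi(\beta',p).
\end{equation}
\end{theorem}

\noindent The second inequality pairs the tails of one class with the smoothness of the other.

\begin{corollary}[When adaptation is free]\label{cor:free}\leavevmode
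\begin{enumerate}[label=(\roman*)]
\item For every $(b,c)$, the minimax regret on $\cM(\theta,K)$ is $T^{\rho(\theta)}$ up to logarithms. Adaptation is free if all members of $\Theta$ share the same $\beta$, or all share the same $p$.
\item Adaptation is free over every family if and only if $b=c=0$.
\item If $2b+c=1$, adaptation over $(0,\bar\beta]\times(1,2)$ is free if and only if $\bar\beta\le(b+c)d$. The threshold is $d/2$ for average volatility and $d$ for average liquidity.
\end{enumerate}
\end{corollary}

\begin{remark}[Rate comparison]
Let $d=1$. Take the parametric class with $p=3/2$ and the Lipschitz class with $p=2$. The pairs of regret rates on these two classes are as follows, up to logarithms.
\begin{center}\small
\begin{tabular}{@{}lccc@{}}
\toprule
Noise bounds & $(b,c)$ & Class known & Class unknown: all Pareto-optimal pairs\\
\midrule
Uniform & $(0,0)$ & $(T^{1/3},T^{1/3})$ & $(T^{1/3},T^{1/3})$\\
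Average volatility & $(\frac12,0)$ & $(T^{1/3},T^{1/3})$ & $(T^{1/3},T^{5/11})$ and $(T^{5/11},T^{1/3})$\\
Average liquidity & $(0,1)$ & $(T^{1/3},T^{1/3})$ & $(T^{1/3},T^{1/2})$ and $(T^{1/2},T^{1/3})$\\
\bottomrule
\end{tabular}
\end{center}
\end{remark}

The next algorithm needs no target profile and no knowledge of $(b,c)$.

\begin{theorem}[Parameter-free pricing and the cost of selection]\label{thm:free}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item One algorithm, whose only inputs are $d$ and $T$, has regret $\Otil(T^{\max\{\rho(\beta,p),\,\chi(0,p)\}})$ on $\cM(\theta,K)$, simultaneously for all $\theta\in(0,\infty]\times(1,2]$, all $(b,c)$ and all $K$.
\item In place of Assumption~\ref{ass:smooth}, suppose the broker is given two functions bounded by $1$, one of which is $m$. For the worst such pair, the minimax regret is $T^{\max\{1-2/q,\,\chi(0,p)\}}$ up to logarithms. For $(b,c)=(0,0)$, $(\frac12,0)$ and $(0,1)$ this is, respectively,
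\[
 T^{(2-p)/p},\qquad T^{p/(3p-2)},\qquad T^{1/(2p-1)}.
\]
\end{enumerate}
\end{theorem}

For estimation, a price appears even under uniform noise bounds. Consider $n$ i.i.d.\ pairs $(x_t,Y_t)$ with design density in $[1/K,K]$, regression function $m\in\cH^\beta(K)$, and $\E[|Y_t-m(x_t)|^p\mid x_t]\le K^p$. Call a profile $\lambda:\Theta\to[0,\infty)$ \emph{attainable in $L_r$} if one estimator $\hat m$ has worst-case risk $\E\|\hat m-m\|_r=\Otil(n^{-\lambda(\theta)})$ for all $\theta\in\Theta$ and all $K$.

\begin{theorem}[Heavy-tailed regression]\label{thm:regression}
Let $1\le r\le\infty$. A profile $\lambda$ on a family $\Theta$ is attainable in $L_r$ if and only if, for all $\theta=(\beta,p)$ and $\theta'=(\beta',p')$ in $\Theta$,
\begin{equation}\label{eq:regfrontier}
 \lambda(\theta)\le\frac{\beta}{q\beta+d}\qquad\text{and}\qquad
 \min\{\lambda(\theta),\lambda(\theta')\}\le\frac{\beta'+d/r}{q\beta'+d}.
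\end{equation}
Both fractions are read as $1/q$ at infinite smoothness. For estimation at a fixed interior point the criterion is the one for $r=\infty$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item One estimator attains the minimax rate up to logarithms, simultaneously for all $(\beta,p)$ and all $r\le p/(p-1)$.
\item If $r>p/(p-1)$ and $p<p'\le2$, there are finite $\beta,\beta'$ for which every estimator loses a power of $n$ on $(\beta,p)$ or on $(\beta',p')$.
\end{enumerate}
\end{theorem}

\noindent Thus $r=2$ is the largest exponent for which adaptation is free over every family. As an example, let $d=1$ and $r=\infty$. The classes $(\beta,p)=(1,\frac32)$ and $(\frac12,2)$ each have minimax rate $n^{-1/4}$, while their union has rate $n^{-1/5}$.

Sections~\ref{sec:free} and~\ref{sec:frontier} prove the upper bounds and Section~\ref{sec:lower} the lower bounds. Corollary~\ref{cor:free} and Theorem~\ref{thm:regression}(ii) then follow by comparing exponents, which is done in Appendix~\ref{app:exponents}.

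\section{Proof of Theorem~\ref{thm:free}: Upper Bounds}\label{sec:free}

We build an estimator whose error is the sum of two terms: the oracle error, and a shift of the kind that unseen outliers could hide. Step~1 analyzes one merge of two candidates, and Step~2 iterates it. Steps~3 and~4 convert the error into regret.

Put $\ell=\lceil\log_2T\rceil$, $Y_t=V_t$ and $\eta_t=Y_t-m(x_t)$. We assume that $T$ exceeds a threshold depending on $(d,\beta,K)$, so that in particular $\ell\ge K$. Our prices are bounded by $\ell$, so smaller horizons affect only the constants. Define
\[
 \varepsilon_\theta(n)=n^{-1/(q+d/\beta)},\qquad \frac1{q_b}=\frac1q+b .
\]
Then $n\,\varepsilon_\theta(n)^2=n^{\rho(\theta)}$ and $1\le q_b\le q$. The two-term errors are described by the sets
\begin{align*}
 \cU_q(n)&=\bigl\{u:\ 0\le u\le1,\ \|u\|_{q_b}\le n^{-1/q}\bigr\},\\
 \cE_\theta(n)&=\bigl\{\Delta:\ |\Delta|\le e+u\text{ a.e., for some }u\in\cU_q(n)\text{ and }e\ge0\text{ with }\|e\|_{1/b}\le\varepsilon_\theta(n)\bigr\}.
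\end{align*}
The set $\cU_q(n)$ is convex. It also grows with $q$: its constraint reads $\int u^{q_b}\le n^{-1/(1+bq)}$, and as $q$ increases the left side cannot increase and the right side cannot decrease.

\begin{proposition}[Two-term error]\label{prop:universal}
For each $n\le T$ there is an estimator $\hat f_n$, bounded by $\ell$ and computed from $(x_t,Y_t)_{t\le n}$ and $(d,T)$ alone, with the following property. For all $\theta$, $b$ and $K$, with probability at least $1-1/T$,
\[
 \hat f_n-m\in C\ell^{17}\,\cE_\theta(n),\qquad C=C(d,\beta,K).
\]
No assumption on the conditional densities is needed.
\end{proposition}

We use two standard facts. The first is the von Bahr--Esseen inequality~\cite{vbe}: $\E|\sum_iZ_i|^p\le2\sum_i\E|Z_i|^p$ for independent centered $Z_i$ and $p\in[1,2]$. For the second, put $\kappa=32\ell+1$. By Hoeffding's inequality, if $\kappa$ independent events each have probability at least $3/4$, then
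\begin{equation}\label{eq:majority}
 \Pr(\text{more than half of them occur})\ge1-e^{-\kappa/8}\ge1-T^{-4}.
\end{equation}

\smallskip\noindent\textbf{Algorithm.}
Let $N=(\ell+1)^2$ and $D=\lceil\log_2N\rceil$. Split the sample into groups $0,\dots,D$. Each group consists of $\kappa$ blocks of size $n_0=\lfloor n/((D+1)\kappa)\rfloor$. If $n_0=0$, output $0$.

Group~$0$ yields $N$ local polynomial candidates, one for each degree $k\in\{0,\dots,\ell\}$ and each cell side $2^{-j}$ with $j\in\{0,\dots,\ell\}$. They are bounded by $\ell$ and are defined in Appendix~\ref{app:local}. Place them, with repetitions, at the leaves of a complete binary tree of depth $D$. Each node at height $i$ merges its two children using group~$i$. The root is $\hat f_n$.

To \emph{merge} $f$ and $f'$, form the $2\ell$ disjoint \emph{shells}
\[
 A=\{x:\ z<s\,(f'(x)-f(x))\le2z\},\qquad s\in\{-1,1\},\quad z\in\{\ell,\ell/2,\dots,\ell\,2^{1-\ell}\}.
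\]
For each shell, let $Z_A$ be the median over the $\kappa$ blocks of the block mean of
\[
 s\,\Bigl(Y_t-\frac{f(x_t)+f'(x_t)}2\Bigr)\ind_A(x_t).
\]
The merged function $\bar f$ equals $f'$ on the shells with $Z_A>0$, and equals $f$ elsewhere.

\smallskip\noindent\textbf{Step 1: One merge.}
In Steps~1 and~2, norms and conditional expectations refer to $\mu$. These norms are within a factor $K$ of the Lebesgue norms.

\begin{lemma}\label{lem:merge}
Let $f,f'$ be fixed functions bounded by $\ell$, and let $\mathcal A$ be the $\sigma$-field generated by their shells. Fix $f^*\in\{f,f'\}$ and put $e=|f^*-m|$. With probability at least $1-2\ell T^{-4}$,
\[
 |\bar f-m|\le e+96\,\E_\mu[e\mid\mathcal A]+u
\]
for some $u\ge0$ with $\|u\|_{q_b}\le400\,\ell\,(\ell+\|\sigma_p\|_{1/b})\,n_0^{-1/q}$.
\end{lemma}

\begin{proof}
Suppose $f^*=f$. The other case is the same with $-Z_A$ in place of $Z_A$. Call a shell large if $n_0\mu(A)\ge48$. On a shell $A$, the summand equals
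\[
 s\eta_t+s\,(m-f)(x_t)-\tfrac12|f'-f|(x_t)\ \le\ s\eta_t+e(x_t)-z/2 .
\]
For a large shell and a single block, each of the following fails with probability at most $1/12$:
\begin{itemize}
\item the block mean of $\ind_A$ is at least $\mu(A)/2$, by Chebyshev's inequality;
\item the block mean of $e\ind_A$ is at most $12\int_Ae\,d\mu$, by Markov's inequality;
\item the block mean of $\eta\ind_A$ is at most $24\|\sigma_p\ind_A\|_p\,n_0^{-1/q}$ in absolute value, by the von Bahr--Esseen and Markov inequalities.
\end{itemize}
By~\eqref{eq:majority}, with probability at least $1-2\ell T^{-4}$ every large shell satisfies
\[
 Z_A\le24\|\sigma_p\ind_A\|_p\,n_0^{-1/q}+12\int_Ae\,d\mu-\frac{z\,\mu(A)}4 .
\]
If $\bar f\ne f^*$ on $A$, the right side is nonnegative. H\"older's inequality gives $\|\sigma_p\ind_A\|_p\le\|\sigma_p\|_{1/b}\,\mu(A)^{1/p-b}$, and $1/p-b=1-1/q_b$. Since $|f'-f|\le2z$ on $A$, on every large shell we get
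\[
 |\bar f-f^*|\le96\,\E_\mu[e\mid\mathcal A]+192\,\|\sigma_p\|_{1/b}\,n_0^{-1/q}\mu(A)^{-1/q_b}.
\]
The last term, restricted to $A$, has $L_{q_b}$ norm $192\|\sigma_p\|_{1/b}\,n_0^{-1/q}$.

On any other shell, $\|(\bar f-f^*)\ind_A\|_{q_b}\le2\ell(48/n_0)^{1/q_b}\le96\ell\,n_0^{-1/q}$. Outside the shells, $|\bar f-f^*|\le2\ell/T\le2\ell\,n_0^{-1/q}$. Let $u$ be the sum of these $2\ell+1$ remainders.
\end{proof}

\noindent\textbf{Step 2: Proof of Proposition~\ref{prop:universal}.}
For large $T$ we have $2(D+1)\kappa\le\ell^2$. If $n_0=0$, then $n\le\ell^2$ and $|m|\le K\ell\,\varepsilon_\theta(n)$, so the claim holds. Otherwise $n_0\ge n/\ell^2$.

By Lemma~\ref{lem:local}, one deterministic leaf has error at most $C\ell\,\varepsilon_\theta(n_0)$ in $L_{1/b}$. Follow the path from this leaf to the root, and apply Lemma~\ref{lem:merge} at each node conditionally on the earlier groups. If the current error is at most $e+u$, the next is at most
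\[
 \bigl(e+96\,\E_\mu[e\mid\mathcal A]\bigr)+\bigl(u+96\,\E_\mu[u\mid\mathcal A]+u_{\rm new}\bigr),
\]
where $u_{\rm new}$ is the remainder in the lemma. Conditional expectation is a contraction on both $L_{1/b}$ and $L_{q_b}$. Also $97^D\le97N^7\le C\ell^{14}$. At the root, therefore, $|\hat f_n-m|\le e+u$ with
\[
 \|e\|_{1/b}\le C\ell^{15}\varepsilon_\theta(n_0)\le C\ell^{16}\varepsilon_\theta(n),\qquad
 \|u\|_{q_b}\le C\ell^{16}n_0^{-1/q}\le C\ell^{17}n^{-1/q}.
\]
Since $|\hat f_n-m|\le2\ell$, we may replace $u$ by $u\wedge2\ell$. The total failure probability is at most $(2^dT+2\ell D)T^{-4}\le1/T$. \qed

\smallskip\noindent\textbf{Step 3: The cost of each term.}
Let $\Lambda(\Delta)=\int\min\{L\Delta^2,|\Delta|\}\,dx$. By Lemma~\ref{lem:regret}, a pricing rule $f$ has regret at most $2K\Lambda(f-m)$ per round. The functional $\Lambda$ is monotone in $|\Delta|$, and $\Lambda(a\Delta)\le a^2\Lambda(\Delta)$ for $a\ge1$. Hence $\Lambda(e+u)\le4\Lambda(e)+4\Lambda(u)$. Since $2b+c\le1$, H\"older's inequality gives
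\begin{equation}\label{eq:losse}
 \Lambda(e)\le K\|e\|_{1/b}^2 .
\end{equation}
For $w\in[c,\infty]$ define a volume and a height by
\begin{equation}\label{eq:scales}
 v=n^{-1/(1+q(b+w))},\qquad\tau=v^w,
\end{equation}
with $v=1$ and $\tau=n^{-1/q}$ when $w=\infty$. They satisfy
\begin{equation}\label{eq:relations}
 nv\ge1,\qquad\tau\le v^c,\qquad\tau v^{1/q_b}=n^{-1/q},\qquad n\tau^2v^{1-c}=n^{\chi(dw,p)}.
\end{equation}

\begin{lemma}\label{lem:loss}
Let $u\in\cU_q(n)$. If $w=c$, or if $u\le\tau$, then $n\Lambda(u)\le2K\,n^{\max\{1-2/q,\ \chi(dw,p)\}}$.
\end{lemma}

\begin{proof}
Put $r=2/(1-c)\in[2,\infty]$, so that $\Lambda(\cdot)\le K\|\cdot\|_r^2$. If $r\le q_b$, then $\Lambda(u)\le Kn^{-2/q}$. Suppose $r>q_b$. By~\eqref{eq:relations}, $\int u^{q_b}\le\tau^{q_b}v$. It follows that
\begin{equation}\label{eq:split}
 \|u\ind\{u\le\tau\}\|_r\le\tau v^{1/r},\qquad\|u\ind\{u>\tau\}\|_1\le\tau v .
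\end{equation}
The first part contributes at most $K\tau^2v^{1-c}$ to $\Lambda(u)$. The second part vanishes if $u\le\tau$. If $w=c$, it contributes at most $\tau v=\tau^2v^{1-c}$.
\end{proof}

\noindent\textbf{Step 4: Summing over epochs.}
Post $0$ in round~$1$. For $n=1,2,4,\dots$, post $\hat f_n(x_t)$ in the rounds $n<t\le\min\{2n,T\}$. On the failure event of Proposition~\ref{prop:universal} a round costs at most $4\ell$, so these events contribute at most $4\ell$ in total. Otherwise apply~\eqref{eq:losse}, and Lemma~\ref{lem:loss} with $w=c$. Since $\rho(\theta)\ge1-2/q\ge0$, the epoch costs $\Otil(n^{\max\{\rho(\theta),\chi(0,p)\}})$. There are at most $\ell$ epochs, which proves part~(i).

For the upper bound in part~(ii), merge the two given functions once in each epoch. Lemma~\ref{lem:merge} applies with $e=0$, and the same summation gives the claim. \qed

\section{Proof of Theorems~\ref{thm:frontier} and~\ref{thm:regression}: Upper Bounds}\label{sec:frontier}

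Suppose that $\gamma$ satisfies~\eqref{eq:frontier}. We attain it by a deterministic post-processing of $\hat f_n$.

First average $\hat f_n$ over cubes of side $1/T$ and round to multiples of $1/T$. Averaging contracts the norms that define $\cE_\theta(n)$. The additional error is at most $CT^{-\min\{\beta,1\}}\le C\varepsilon_\theta(n)$. So Proposition~\ref{prop:universal} remains true. Now $\hat f_n$ ranges over a finite set, and the choices below raise no measurability issue.

\smallskip\noindent\textbf{Algorithm.}
Call $\theta'=(\beta',p')\in\Theta$ \emph{feasible} if it has a \emph{witness}, meaning a function $m'$ with
\[
 m'\in\cH^{\beta'}(\ell)\qquad\text{and}\qquad\hat f_n-m'\in\ell^{18}\,\cE_{\theta'}(n).
\]
Choose a feasible $\hat\theta=(\hat\beta,\hat p)$ at which $\gamma$ is within $1/\ell$ of its infimum over the feasible set. Let $\hat m$ be a witness for $\hat\theta$, or $0$ if nothing is feasible. Post $\hat m(x_t)$ in the rounds $n<t\le\min\{2n,T\}$.

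\smallskip\noindent\textbf{Step 1: Two explanations of the same estimate.}
Work on the event of Proposition~\ref{prop:universal}. For large $T$ the true parameter $\theta$ is feasible, with witness $m$. Hence $\gamma(\hat\theta)\le\gamma(\theta)+1/\ell$. Put
\[
 \beta_0=\min\{\beta,\hat\beta\},\quad p_0=\min\{p,\hat p\},\quad
 \varepsilon=\max\{\varepsilon_\theta(n),\varepsilon_{\hat\theta}(n)\},\quad
 \Delta=\frac{\hat m-m}{2\ell^{18}} .
\]
Then $q_0=\max\{q,\hat q\}$ and $n^{-1/q_0}\le\varepsilon$. The sets $\cU_q(n)$ are convex and increasing in $q$, so the triangle inequality gives
\begin{equation}\label{eq:two}
 |\Delta|\le e+u,\qquad\|e\|_{1/b}\le\varepsilon,\qquad u\in\cU_{q_0}(n).
\end{equation}
Define $(v,\tau)$ by~\eqref{eq:scales}, with $q_0$ in place of $q$ and $w=\max\{c,\beta_0/d\}$.

\smallskip\noindent\textbf{Step 2: Smoothness caps the hidden shift.}
Suppose $w=\beta_0/d$, so that $v^{1/d}=\tau^{1/\beta_0}$. Tile $[0,1]^d$ by congruent cubes $I$ with side in $[v^{1/d}/2,\,v^{1/d}]$. By~\eqref{eq:taylor}, on each cube $\Delta$ is within $C\tau$ of a polynomial of degree at most $\lceil\bar\beta\rceil$. Here and in the rest of this step, $C$ depends only on $(d,\bar\beta)$.

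The supremum of such a polynomial on a cube is at most $C$ times the average of its absolute value, by scaling and the equivalence of norms in finite dimension. Write $\bar e$ and $\bar u$ for the cube averages of $e$ and $u$. Then
\[
 |\Delta|\le C(\tau+\bar e+\bar u).
\]
By H\"older's inequality and~\eqref{eq:relations}, $\bar u\le|I|^{-(b+1/q_0)}\,n^{-1/q_0}\le2^d\tau$. Combining this with~\eqref{eq:two} gives
\begin{equation}\label{eq:capped}
 |\Delta|\le\min\{e+u,\ C(\bar e+\tau)\}\le C\,(e+\bar e+u\wedge\tau),\qquad\|e+\bar e\|_{1/b}\le2\varepsilon .
\end{equation}

\smallskip\noindent\textbf{Step 3: Regret.}
If $w=c$, apply~\eqref{eq:losse} and Lemma~\ref{lem:loss} to~\eqref{eq:two}. Otherwise apply them to~\eqref{eq:capped}. In both cases
\[
 n\Lambda(\hat m-m)\le C\ell^{36}\bigl(n^{\rho(\theta)}+n^{\rho(\hat\theta)}+n^{\chi(\beta_0,p_0)}\bigr).
\]
Each of $\beta_0$ and $p_0$ is a coordinate of $\theta$ or of $\hat\theta$. By~\eqref{eq:frontier}, all three exponents are therefore at most $\max\{\gamma(\theta),\gamma(\hat\theta)\}\le\gamma(\theta)+1/\ell$. Since $n^{1/\ell}\le2$, the epoch costs $\Otil(n^{\gamma(\theta)})$. Summing as in Section~\ref{sec:free} shows that $\gamma$ is attainable. \qed

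\smallskip\noindent\textbf{Step 4: Regression.}
Suppose that $\lambda$ satisfies~\eqref{eq:regfrontier}. Take $T=n$ and $b=c=0$, and run the same procedure with $-\lambda$ in place of $\gamma$. Then $\lambda(\hat\theta)\ge\lambda(\theta)-1/\ell$, and~\eqref{eq:capped} holds with $\|e+\bar e\|_\infty\le2\varepsilon$. If $r\le q_0$, then $\|u\wedge\tau\|_r\le n^{-1/q_0}\le\varepsilon$. If $r>q_0$, then as in~\eqref{eq:split},
\[
 \|u\wedge\tau\|_r\le\tau v^{1/r}=n^{-(\beta_0+d/r)/(q_0\beta_0+d)} .
\]
By~\eqref{eq:regfrontier}, both bounds are at most $n^{-\min\{\lambda(\theta),\lambda(\hat\theta)\}}\le2n^{-\lambda(\theta)}$. The failure event adds at most $2\ell/n$ to the risk. So $\lambda$ is attainable. Since $\hat m-m$ is continuous, the bound for $r=\infty$ holds at every point.

For part~(i), Proposition~\ref{prop:universal} gives $\E\|\hat f_n-m\|_r=\Otil(\varepsilon_\theta(n)+n^{-1/q})=\Otil(\varepsilon_\theta(n))$ for all $r\le q$. \qed

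\section{Lower Bounds}\label{sec:lower}

Contexts are uniform throughout this section. Fix a smooth function with values in $[0,1]$, supported in the interior of the unit cube and equal to $1$ on the concentric cube of half the side. Let $\psi_I$ be its rescaling to a cube $I$. In the parametric case we take $I=[0,1]^d$ and $\psi_I\equiv1$.

Suppose the cubes $I$ are disjoint and have a common side of at least $\tau^{1/\beta}$. By scaling, any sum of the functions $a\tau\psi_I$ then lies in $\cH^\beta(1)$, provided $a=a(d,\beta)$ is small enough. We always take $a\le1/16$.

\begin{proposition}[A rough market and a flat market]\label{prop:pair}
Let $p\in(1,2]$ and $\beta'\in[0,\infty]$. For every $T$ there are two markets $\mathsf P,\mathsf P'$ satisfying Assumptions~\ref{ass:market} and~\ref{ass:het} with $K=2$, as follows. The market $\mathsf P$ has moment order $p$ and market value $0$. The market $\mathsf P'$ has noise bounded by $1/2$ and a market value $\Delta$ with $|\Delta|\le1$, which lies in $\cH^{\beta'}(1)$ if $\beta'>0$. Every algorithm satisfies
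\[
 R_T(\mathsf P)+R_T(\mathsf P')=\Omega\bigl(T^{\chi(\beta',p)}\bigr).
\]
\end{proposition}

\begin{proof}
\textbf{Step 1 (Construction).}
Take $(v,\tau)$ from~\eqref{eq:scales} with $n=T$ and $w=\max\{c,\beta'/d\}$. Let $I$ be a cube of volume $v$, and put
\[
 \Delta=a\tau\psi_I,\qquad L=v^{-c}\ \text{on }I,\qquad L=1\ \text{off }I,\qquad\alpha=\frac1{8Tv}\le\frac18 .
\]
Then $\|L\|_{1/c}\le2$. If $\beta'>0$, the side of $I$ is at least $\tau^{1/\beta'}$, so $\Delta\in\cH^{\beta'}(1)$.

Given $x$, let $U$ be uniform on $[-\frac1{2L(x)},\frac1{2L(x)}]$, and let $B$ be an independent Bernoulli$(\alpha)$ variable. Define
\[
 \mathsf P':\quad V=\Delta(x)+U,\qquad\qquad
 \mathsf P:\quad V=\Delta(x)+U-\Delta(x)\,\frac B\alpha .
\]
In each market $W$ is a conditionally independent copy of $V$. The conditional means are $\Delta$ under $\mathsf P'$ and $0$ under $\mathsf P$. All conditional densities are at most $L(x)$.

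\smallskip\noindent\textbf{Step 2 (Moments).}
The $L_p$ norm of $1-B/\alpha$ is at most $2\alpha^{-1/q}$. By~\eqref{eq:relations}, $\tau(Tv)^{1/q}=v^{-b}$. So under $\mathsf P$ we may take
\[
 \sigma_p\le\tfrac12+2a\tau(8Tv)^{1/q}\ind_I\le\tfrac12+6a\,v^{-b}\ind_I ,
\]
which gives $\|\sigma_p\|_{1/b}\le1$.

\smallskip\noindent\textbf{Step 3 (No price suits both markets).}
On $I$ we have $\Delta\le av^c\le1/(2L)$. Hence, in both markets, $f_V+f_W\ge2(1-\alpha)L\ge L$ on $[0,\Delta(x)]$. Given any price, let $y$ be the nearest point of $[0,\Delta(x)]$. By~\eqref{eq:identity}, the two conditional regrets add up to at least
\begin{equation}\label{eq:sum}
 \tfrac12L(x)\bigl[y^2+(\Delta(x)-y)^2\bigr]\ge\tfrac14L(x)\Delta(x)^2 .
\end{equation}

\smallskip\noindent\textbf{Step 4 (Coupling).}
Run the algorithm on both markets with the same contexts, the same variables $U$ and the same internal randomness. The observations differ only when $x_t\in I$ and one of the traders has $B=1$. The probability that this ever happens is at most $2Tv\alpha=1/4$.

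If it has not happened before round $t$, both runs use the same pricing rule in round $t$. The context $x_t$ is independent of this event and of that rule. By~\eqref{eq:sum} and~\eqref{eq:relations},
\[
 R_T(\mathsf P)+R_T(\mathsf P')\ge\frac{3T}{16}\int L\Delta^2\,dx\ge\frac{3a^2}{2^{d+4}}\,T\tau^2v^{1-c}=\frac{3a^2}{2^{d+4}}\,T^{\chi(\beta',p)}.\qedhere
\]
\end{proof}

The next bound is proved in~\cite{zhao} for $\beta\le1$ and for the parametric model, with $p<2$. We give the argument for our full range.

\begin{proposition}[A single class]\label{prop:single}
Every algorithm has regret $\Omega(T^{\rho(\theta)})$ on some market in $\cM(\theta,2)$.
\end{proposition}

\begin{proof}
Let $\tau=\varepsilon_\theta(T)$. Tile $[0,1]^d$ by cubes $I$ of side $1/\lfloor\tau^{-1/\beta}\rfloor$, and let $v$ be their volume. Then $\tau^{-q}\le Tv\le2^d\tau^{-q}$. Take $L\equiv1$ and $\alpha=1/(8Tv)$, with $U$ and $B$ as above. For $\omega\in\{0,1\}^{1/v}$ put
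\[
 m_\omega=\sum_I\omega_I\,a\tau\psi_I,\qquad V=U+m_\omega(x)\,B/\alpha,
\]
and let $W$ be a conditionally independent copy. The conditional mean is $m_\omega\in\cH^\beta(1)$. For small $a$ we have $\sigma_p\le\frac12+2a\tau(8Tv)^{1/q}\le1$.

Two markets that differ only in $\omega_I$ can be coupled as in Step~4, with failure probability at most $1/4$. Inequality~\eqref{eq:sum} holds on $I$ with $\Delta=a\tau\psi_I$. So their regrets from contexts in $I$ add up to $\Omega(T\tau^2v)$. Averaging over $\omega$ and summing over the $1/v$ cubes gives $\Omega(T\tau^2)=\Omega(T^{\rho(\theta)})$.
\end{proof}

\noindent\textbf{Completing the proofs.}
In Proposition~\ref{prop:pair}, $\mathsf P\in\cM((\beta,p),2)$ for every $\beta$, and $\mathsf P'\in\cM((\beta',p'),2)$ for every $p'$. The two propositions therefore show that~\eqref{eq:frontier} is necessary. This completes Theorem~\ref{thm:frontier}. The lower bound in Theorem~\ref{thm:free}(ii) is Proposition~\ref{prop:pair} for the pair $\{0,\Delta\}$, with $\beta'=0$ and with $\beta'=\infty$.

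For Theorem~\ref{thm:regression}, use the same couplings with $b=c=0$, $T=n$ and $Y_t=V_t$. When the two samples agree, the estimator returns the same function for both. By the triangle inequality, its risks under $\mathsf P$ and $\mathsf P'$ add up to at least
\[
 \tfrac34\|\Delta\|_r=\Omega(\tau v^{1/r})=\Omega\bigl(n^{-(\beta'+d/r)/(q\beta'+d)}\bigr).
\]
In Proposition~\ref{prop:single}, the $L_1(I)$ risks of two neighboring markets add up to $\Omega(\tau v)$. So the minimax risk in $L_1$, and hence in every $L_r$, is $\Omega(\varepsilon_\theta(n))$. For a fixed interior point, center the cube of Proposition~\ref{prop:pair} at that point. This gives the second condition in~\eqref{eq:regfrontier} with $r=\infty$, and its case $\theta'=\theta$ is the first condition. \qed

\smallskip\noindent\emph{Sanity check.} For $b=c=0$ we have $\chi(\beta',p)\le1-2/q\le\rho(\beta,p)$. Proposition~\ref{prop:pair} then adds no constraint, in agreement with the adaptive theorem of~\cite{zhao}.

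\section{Discussion}\label{sec:discussion}

\noindent\textbf{Established:} Estimation alone can force a polynomial price of adaptivity. The price appears only when tails and smoothness are both unknown. It is given by one cross exponent, for regret (Theorem~\ref{thm:frontier}) and for every $L_r$ loss (Theorem~\ref{thm:regression}).
\textbf{Remaining:} The results are sharp in the exponents only. The logarithmic factors and constants are large, and we make no claim of computational efficiency for the post-processing in Section~\ref{sec:frontier}. We also bound the context density from above, which~\cite{zhao} does not need.

\smallskip\noindent\textbf{Open questions.}
\textbf{(O1)} What are the exact logarithmic factors, in particular at the critical loss $r=p/(p-1)$?
\textbf{(O2)} What is the frontier under two-bit feedback, where exploration and estimation can both contribute?
\textbf{(O3)} What replaces~\eqref{eq:frontier} when the contexts are adversarial?

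\appendix

\section{The Local Polynomial Candidates}\label{app:local}

\noindent\textbf{Construction.}
Fix a degree $k$ and a side $2^{-j}$. Tile $[0,1]^d$ by cubes $I$ of this side. Split each $I$ into $J^d$ congruent subcubes $S$, where $J=4dk^2+1$. For one block of group~$0$, let $\langle\cdot\rangle_S$ denote the average over its observations with $x_t\in S$.

On $I$, let $\hat Q$ minimize $\max_{S\subset I}|\langle Y-Q\rangle_S|$ over the polynomials $Q$ of degree at most $k$. This is a linear program, and we break ties by least $L_2$ norm. If some subcube is empty, put $\hat Q=0$. The candidate $f_{k,j}$ is the pointwise median of these fits over the $\kappa$ blocks, clipped to $[-\ell,\ell]$.

\begin{lemma}\label{lem:local}
There is a deterministic pair $(k,j)\in\{0,\dots,\ell\}^2$ such that, with probability at least $1-2^dT^{-3}$,
\[
 \|f_{k,j}-m\|_{1/b}\le C\ell\,\varepsilon_\theta(n_0),\qquad C=C(d,\beta,K).
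\]
\end{lemma}

\begin{proof}
Write $\varepsilon=\varepsilon_\theta(n_0)$. Take $k=k_\beta$ and $2^{-j}\in(\varepsilon^{1/\beta}/2,\,\varepsilon^{1/\beta}]$. Then $k\le\ell$ for large $T$, and $j\le\ell$ because $\varepsilon^{1/\beta}\ge1/T$. We have $n_0|I|\ge2^{-d}\varepsilon^{-q}$, and there are at most $2^dT$ cubes. The error never exceeds $2\ell$, so we may assume that $\varepsilon$ is below a small constant depending on $(d,\beta,K)$.

\emph{Stability.} Markov's polynomial inequality gives $|\partial_iQ|\le2k^2\sup|Q|$ on the unit cube. Hence a polynomial $Q$ of degree at most $k$ oscillates by at most $\frac12\sup_I|Q|$ on each subcube of $I$. Suppose no subcube is empty. Looking at a subcube where $|Q|$ is largest, we obtain
\[
 \sup_I|Q|\le2\max_S|\langle Q\rangle_S| .
\]
Apply this to $\hat Q-Q_I$, where $Q_I$ approximates $m$ as in~\eqref{eq:taylor}. By the minimality of $\hat Q$,
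\begin{equation}\label{eq:stable}
 \sup_I|\hat Q-m|\le C\varepsilon+4\max_S|\langle\eta\rangle_S| .
\end{equation}

\emph{Noise.} Since $n_0|I|\ge2^{-d}\varepsilon^{-2}$ is large, Chebyshev's inequality shows that, with probability at least $7/8$, every subcube of $I$ receives at least $n_0|I|/(2KJ^d)$ observations. Put $\sigma_I=(|I|^{-1}\int_I\sigma_p^p\,dx)^{1/p}$. The von Bahr--Esseen inequality gives
\[
 \sum_{S\subset I}\E\Bigl|\sum_t\eta_t\ind_S(x_t)\Bigr|^p\le2Kn_0|I|\,\sigma_I^p .
\]
So, with probability at least $7/8$, all the inner sums are at most $(16Kn_0|I|)^{1/p}\sigma_I$ in absolute value. On both events,
\[
 \max_S|\langle\eta\rangle_S|\le C\sigma_I(n_0|I|)^{-1/q}\le C\sigma_I\varepsilon .
\]

\emph{Conclusion.} By~\eqref{eq:stable}, \eqref{eq:majority} and a union bound, $|f_{k,j}-m|\le C\varepsilon(1+\sigma_I)$ on every cube $I$, with the stated probability. Clipping does not increase the error, because $|m|\le\ell$. Since $1/b\ge2\ge p$, Jensen's inequality gives $\|\sum_I\sigma_I\ind_I\|_{1/b}\le\|\sigma_p\|_{1/b}\le K$.
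\end{proof}

\section{Proofs of Corollary~\ref{cor:free} and Theorem~\ref{thm:regression}(ii)}\label{app:exponents}

Rewrite~\eqref{eq:exponents} as
\begin{equation}\label{eq:rewrite}
 \rho(\beta,p)=1-\frac2q+\frac{2/q}{1+q\beta/d},\qquad
 \chi(\beta',p)=1-\frac2q+\frac{2b+c-1+2/q}{1+q(b+w)} .
\end{equation}

\noindent\textbf{Corollary~\ref{cor:free}(i).}
Since $2b+c\le1$ and $b+w\ge\beta'/d$, we have $\chi(\beta',p)\le\rho(\beta',p)$. If $\theta$ and $\theta'$ share a coordinate, then $(\beta',p)$ is one of them. So $\gamma=\rho$ satisfies~\eqref{eq:frontier}. The case of a single class, together with Proposition~\ref{prop:single}, gives the minimax rate.

\smallskip\noindent\textbf{Corollary~\ref{cor:free}(ii).}
If $b=c=0$, then $\chi(\beta',p)\le1-2/q\le\rho(\beta,p)$, so $\rho$ is attainable. Otherwise choose $q>2$ with $2b+c-1+2/q>0$. Choose $q'\in(2,q)$ and a finite $\beta'$ with $q'+d/\beta'\le q$. Then
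\[
 \chi(\beta',p)>1-2/q\ge\rho(\beta',p').
\]
Also $\rho(\beta,p)<\chi(\beta',p)$ for all large $\beta$. So $\rho$ violates~\eqref{eq:frontier} on $\{(\beta,p),(\beta',p')\}$.

\smallskip\noindent\textbf{Corollary~\ref{cor:free}(iii).}
When $2b+c=1$, \eqref{eq:rewrite} reads $\chi(\beta',p)=\rho(d(b+w),p)$. The exponent $\rho$ is strictly decreasing in the smoothness. If $\bar\beta\le(b+c)d$, then $\chi(\beta',p)\le\rho(\beta,p)$ for every $\beta\le\bar\beta$, and adaptation is free.

If $\bar\beta>(b+c)d$, choose $\beta'>0$ so small that $d(b+w)<\bar\beta$. Take $p'=3/2$, and $q$ so large that $\rho(\bar\beta,p)\ge\rho(\beta',p')$. Then $\chi(\beta',p)$ exceeds both oracle exponents.

\smallskip\noindent\textbf{Theorem~\ref{thm:regression}(ii).}
Since $q'<q$, there is a finite $\beta'$ with $\beta'/(q'\beta'+d)\ge1/q$. Since $r>q$, the number $(\beta'+d/r)/(q\beta'+d)$ is strictly less than $1/q$. It is therefore also less than $\beta/(q\beta+d)$ for all large $\beta$. Both minimax exponents then exceed the second bound in~\eqref{eq:regfrontier}. \qed

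\end{document}
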